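# What a Satisficer Maximises

Claude

*Autonomous unpublished manuscript*

We identify the preferences revealed by satisficing. In the model of Sarin and Yi, a decision maker keeps an action while her valuation of it reaches an endogenous satisficing level, and she ends up choosing maximin. We let the valuation display both primacy and recency effects. Suppose that the level adjusts at a rate $\lambda\to0$, that trembles have probability $\varepsilon\le\lambda^2$, and that both effects fade within $o(\lambda/\varepsilon)$ periods. Then, in every finite decision problem with i.i.d. payoffs, her long run choices maximise an explicit max–min index, and her satisficing level approaches its maximum. Primacy acts as an optimist who may distort probabilities by a relative entropy of $\log(1/\lambda)$. Recency acts as a pessimist whose budget is $\log(\lambda/\varepsilon)$ plus whatever the optimist spends. Particular memories yield maximin, expected payoff, robust control, neo-additive preferences and the overweighting of small probabilities. When the payoff distribution drifts, and time scales are suitably separated, she has α-maxmin preferences. In large population games with full-support payoff noise, steady states are approximate equilibria for the index.

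**Keywords:** Satisficing Behaviour, Memory, Probability Weighting, Ambiguity, Robust Control, Large Deviations

**JEL Classification:** C72, D81, D83, D91

## Ⅰ. Introduction

Simon (1956) offered satisficing as an alternative to maximising. A satisficer forms no probabilities and does not compare her options. She keeps doing what seems good enough. An observer who sees only her choices will nevertheless ask what preferences they reveal, and how these are related to her standard of what is good enough.

Models with endogenous aspirations have mostly been used to study games (Karandikar et al., 1998; Cho and Matsui, 2005; Chasparis et al., 2013). Sarin and Yi (henceforth SY) make the question about risk tractable by separating the valuation of the current action from the satisficing level. The valuation starts at the first payoff and is then smoothed exponentially. The level moves down under disappointment and moves up only through rare shocks. SY find that such a decision maker chooses the action with the highest minimum payoff.

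Much of the literature on learning under risk reaches either this criterion or its opposite pole. Sarin and Vahid (1999) obtain maximin. Gilboa and Schmeidler (1996) and DellaVigna and LiCalzi (2001) obtain risk neutrality, and Vostroknutov (2012) obtains one or the other depending on how past payoffs are weighted. March (1996), Denrell (2007), Oyarzun and Sarin (2013), Beggs (2022) and Haupt and Narayanan (2024) derive other risk attitudes from reinforcement and averaging rules. Observed choice, however, combines caution with a taste for long shots (Tversky and Kahneman, 1992), and responds differently to risk and to ambiguity.

In this paper we derive all of these patterns from satisficing. We keep the SY rules for the action and the level. We let the valuation give extra weight to early payoffs as well as to recent ones, as human memory does (Murdock, 1962; Shteingart et al., 2013). With i.i.d. payoffs, the valuation after any fixed number of trials is an unbiased estimate of the expected payoff. The departures from expected payoff come from the decision to stop.

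Our main result, Proposition 2, covers every finite problem with i.i.d. payoffs. It assumes that the level adjusts slowly, that the tremble probability is at most the square of the adjustment rate, and that primacy and recency fade fast enough. It shows that the satisficer behaves as if an optimist and then a pessimist distorted the true probabilities, each within an explicit budget. She searches until she gets a good first impression, so primacy produces optimism. She must then live through her worst run of luck, so recency produces pessimism. The budgets are linked, because a rarer first impression has to last longer.

The index is a dual-self criterion in the sense of Chandrasekher et al. (2022). For fixed memory it becomes the neo-additive criterion of Chateauneuf et al. (2007). For the SY rule it runs from maximin to expected payoff through criteria of the kind proposed by Hansen and Sargent (2001). Primacy and recency of suitable length together give the Allais common ratio effect. If the payoff distribution changes slowly relative to a long memory, the same behaviour gives α-maxmin preferences, and gives Ellsberg's pattern when recency outweighs primacy. To our knowledge, this is the first derivation of a dual-self criterion from a satisficing process.

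Several earlier ideas are related to ours. Brown and Sim (2009) connect satisficing with risk measures, taking the target as a primitive. Steiner and Stewart (2016) explain probability weighting as an optimal correction for a selection effect. Cho and Kasa (2015) use large deviations to find which model survives repeated testing longest. The probabilistic fact behind our pessimist, that extreme moving averages are governed by relative entropy, goes back to Erdős and Rényi (1970).

Section Ⅱ sets out the model and a general criterion for long run choice. Section Ⅲ treats risk and ambiguity, Section Ⅳ treats large population games, and Section Ⅴ concludes. The Appendix contains the proofs.

## Ⅱ. The Model

In each period $t\ge1$ a decision maker chooses $a_t$ from a finite set $A$ with $|A|\ge2$. Nature chooses $\omega_t$ from a finite set $\Omega$, independently of all the decision maker's random draws. The decision maker observes only her payoff $\pi(a_t,\omega_t)\in[0,1]$.

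### 1. Satisficing Behaviour

A *spell* is a maximal run of periods with the same action. A *memory* consists of non-negative, non-increasing sequences $u=(u_k)_{k\ge1}$ and $w=(w_k)_{k\ge1}$ and a number $b\ge0$ such that
$$U+W+b=1,\qquad U=\sum_k u_k,\qquad W=\sum_k w_k .$$
If the payoffs so far in the current spell are $x_1,\dots,x_n$, with average $\bar x_n$, the valuation is
$$v(n)=\sum_{k=1}^n u_kx_k+\sum_{k=1}^n w_kx_{n+1-k}+b\,\bar x_n+\tau_nx_1,\qquad \tau_n=\sum_{k>n}(u_k+w_k).\tag{1}$$
The first sum is the primacy effect and the second is the recency effect. Weights that have no payoff to attach to yet are placed on the first payoff.

The *SY rule* sets $v(1)=x_1$ and $v(n)=(1-\rho)v(n-1)+\rho x_n$. It is the case $u=0$, $b=0$, $w_k=\rho(1-\rho)^{k-1}$.

Let $v_t$ be the valuation in period $t$ and $s_t\in[0,1]$ the satisficing level. The *shortfall* is $d_t=\max\{s_t-v_t,0\}$. In the absence of trembles,
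$$s_{t+1}=s_t-\lambda d_t ,$$
and the decision maker switches action with probability $\varphi(d_t)=\min\{c_0d_t,\bar\varphi\}$. Here $\lambda\in(0,1)$, and $c_0>0$ and $\bar\varphi\in(0,1)$ are fixed. A switch goes to each of the other actions with equal probability.

### 2. Trembling Behaviour

In each period, independently, a tremble occurs with probability $\varepsilon\in(0,1)$. It is an action shock alone, a level shock alone, or both. These three types have fixed probabilities, and the first two are positive.

An *action shock* draws $a_{t+1}$ uniformly from $A$. A *level shock* sets $s_{t+1}=(1-\xi)s_t+\xi v_t$, where $\xi$ is drawn from a fixed distribution with full support on $[0,1]$. A variable that is not shocked follows the unperturbed rule.

### 3. Asymptotic Property of Satisficing Behaviour

We study sequences of parameters $(\lambda,\varepsilon,u,w,b)$, and all limits are taken along such a sequence. Write
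$$N=\lambda/\varepsilon,\qquad L=\log N,\qquad H=\log(1/\lambda).$$

**Assumption 1** $\lambda\to0$, $\varepsilon\le\lambda^2$, and $\tau_{n_0}\to0$ for some integers $n_0=o(N)$.

The assumption gives $H\le L$. Its last part is automatic for a fixed memory. It therefore covers the order of limits in SY, where memory is fixed, $\varepsilon$ vanishes first and $\lambda$ second.

For a bounded process $Z_t$ let $\langle Z_t\rangle=\limsup_{T}\frac1T\sum_{t\le T}\mathbb EZ_t$. The initial state is arbitrary and may be random, so our results also apply to every invariant distribution.

**Definition 1** Let $V(a)$, $a\in A$, be numbers that may vary along the sequence, and let $V^*=\max_aV(a)$. The satisficer *maximises $V$ in the long run* if, for every $\delta>0$,
$$\big\langle \mathbf 1\{V(a_t)<V^*-\delta\}\big\rangle\to0\qquad\text{and}\qquad\big\langle \mathbf 1\{|s_t-V^*|>\delta\}\big\rangle\to0 .$$

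For a spell on $a$, we define $x_n$ and $v(n)$ for all $n$ from Nature's states, whether or not the spell lasts $n$ periods. Consider the following conditions. Probabilities are conditional on the history before the spell, and the bounds must be uniform over histories and actions.

**(A)** For every $\delta>0$, the expected number of periods of a spell on $a$ in which $s_t>V(a)+\delta$ is $o(N)$.

**(B)** For every $\delta>0$ there is $\eta>0$ such that, far enough along the sequence, some integer $n_1\le1/\varepsilon$, which may depend on $a$, satisfies
$$n_1\,\mathbb P\big(v(n)\ge V(a)-\delta\text{ for all }n\le n_1\big)\ge N\lambda^{-\eta}.$$

**Proposition 1** *If $\lambda\to0$, $\varepsilon\le\lambda^2$, and (A) and (B) hold, the satisficer maximises $V$ in the long run.*

The level falls by an amount of order $\lambda$ for each abandoned spell, and it can rise only about once in $1/\varepsilon$ periods. A level can thus be sustained only if spells at that level last about $N$ periods on average. Condition (A) says that levels above $V(a)$ fail this test on $a$, and (B) says that levels below $V(a)$ pass it. The inequality $\varepsilon\le\lambda^2$ controls the large falls caused by a level shock at a moment of disappointment.

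## Ⅲ. Individual Decision Problems

### 1. Risk

Let Nature's states be i.i.d., so that each action is a lottery. Consider a lottery $X$ with distribution $p$, and write $R(q\|p)=\sum_xq(x)\log\frac{q(x)}{p(x)}$ for relative entropy. For weights $z=(z_k)$ and a budget $l\ge0$ define
$$G_z(l)=\max\Big\{\sum_kz_k\,\mathbb E_{q_k}X:\ \sum_kR(q_k\|p)\le l\Big\},$$
where each $q_k$ is a distribution on the support of $p$. Let $g_z(l)$ be the corresponding minimum. The *satisficing index* of $X$ is
$$V(X)=\max_{0\le h\le H}\big[\,G_u(h)+g_w(L+h)\,\big]+b\,\mathbb EX .\tag{2}$$
We write $V(a)$ for the index of the lottery given by $a$.

**Proposition 2** *With i.i.d. states and under Assumption 1, the satisficer maximises the index (2) in the long run. The lotteries may vary along the sequence, provided that all their positive probabilities are at least some fixed $p_0>0$.*

A first impression as good as $G_u(h)$ turns up about once in $e^h$ spells. To sustain the level, such a spell must last $Ne^h=e^{L+h}$ periods. Over that time the recency term falls to about $g_w(L+h)$. Action shocks end a spell after about $1/\varepsilon=e^{L+H}$ periods, which gives the constraint $h\le H$.

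Formula (2) describes a sequential game. An optimist chooses distortions $(q_k)$ with total entropy at most $H$. A pessimist then chooses distortions $(q_k')$ with total entropy at most $L$ plus the optimist's. The lottery is evaluated under the belief $\sum_ku_kq_k+\sum_kw_kq'_k+bp$. The satisficing level is the value of the best action in this game, so it serves as the indirect utility of the menu.

The index increases weakly in $H$ and decreases weakly in $L$. For given $\varepsilon$, a more persistent level therefore makes the satisficer more optimistic. Her caution comes from trembles being rare relative to the adjustment of the level.

**Proposition 3** *Let Assumption 1 hold and fix a lottery $X$.*

*(i) If the memory is fixed, then $V(X)\to U\max X+W\min X+b\,\mathbb EX$.*

*(ii) Under the SY rule, let $\rho L\to\kappa\in[0,\infty]$. Then $V(X)\to\mathbb EX$ if $\kappa=0$, and $V(X)\to\min X$ if $\kappa=\infty$. Otherwise $V(X)$ converges to*
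$$\inf\Big\{\int_0^\infty e^{-t}\,\mathbb E_{q_t}X\,dt:\int_0^\infty R(q_t\|p)\,dt\le\kappa\Big\}=\sup_{\gamma>0}\ -\frac1\gamma\Big[\kappa+\int_0^\gamma\log\mathbb Ee^{-rX}\,\frac{dr}r\Big].$$

By part (i), a satisficer who averages her first, last and mean payoffs chooses as if she averaged the best, worst and expected payoffs with the same weights. This is the neo-additive criterion, and it is the Hurwicz criterion when $b=0$.

Part (ii) concerns the SY model itself, for which the last part of Assumption 1 reads $\rho N\to\infty$. Their maximin result is the endpoint $\kappa=\infty$ of a continuum of robust control criteria. If the valuation is instead the average of the last $k$ payoffs, convexity of $R$ reduces (2) to $\min\{\mathbb E_qX:R(q\|p)\le L/k\}$. This is the constraint criterion of Hansen and Sargent (2001), also known as entropic value-at-risk (Ahmadi-Javid, 2012), with a radius determined by behaviour.

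### 2. Probability Weighting

We next let both primacy and recency extend over about $L$ periods.

**Proposition 4** *Let Assumption 1 hold with $H/L\to\chi>0$. Suppose that the functions $t\mapsto Lu_{\lceil Lt\rceil}$ and $t\mapsto Lw_{\lceil Lt\rceil}$ converge in $L^1(0,\infty)$ to bounded, non-increasing, non-zero functions $\hat u$ and $\hat w$. Then $V(X)$ converges for every lottery. If $X$ pays $y$ with probability $p$ and $y'<y$ otherwise, the limit is $y'+\psi(p)(y-y')$, where $\psi$ does not depend on the prizes and*
$$\psi(p)\sim\frac{\chi\,\hat u(0+)}{\log(1/p)},\qquad 1-\psi(1-p)\sim\frac{\hat w(0+)}{\log(1/p)}\qquad\text{as }p\to0 .$$

Small probabilities of both the best and the worst outcome are overweighted. The satisficer prefers a long shot to its expected value, and she also pays more than the fair premium to insure against a rare loss. Since the index is unaffected by where zero is placed, this is the fourfold pattern of Tversky and Kahneman (1992).

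She also displays the common ratio effect. Fix $r\in(0,1)$. Then $\psi(r)<1$, since the pessimist's term is at most its undistorted value. Choose prizes with $\psi(r)y<y'<y$. She prefers $y'$ for sure to $y$ with probability $r$, and zero otherwise. But $\psi(rp)/\psi(p)\to1$, so for small $p$ she prefers $y$ with probability $rp$ to $y'$ with probability $p$.

These are statements about long run frequencies. They do not conflict with the underweighting of rare events seen in short experiments.

### 3. Ambiguity

Now let Nature have a hidden regime $\theta$ in a fixed finite set $\Theta$. At the start of each period the regime is redrawn uniformly with probability $\nu$. Given the regimes, states are independent, and they have a fixed distribution $p_\theta$ in regime $\theta$.

**Proposition 5** *Let $\lambda\to0$, $\varepsilon\le\lambda^2$ and $b=0$. Suppose that*

*(a) $\nu\ge\lambda^{1-\gamma}$ for some fixed $\gamma>0$;*

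*(b) $\tau_{n_0}\to0$ for some integers $n_0=o(1/\nu)$;*

*(c) $(u_1+w_1)L\to0$.*

*Then in the long run the satisficer maximises*
$$V(a)=W\min_{\theta}\mathbb E_{p_\theta}\pi(a,\cdot)+(1-W)\max_\theta\mathbb E_{p_\theta}\pi(a,\cdot).$$

The conditions say that memory is long enough to average out risk, that regimes outlast memory, and that the level moves more slowly still. They hold, for example, when $\varepsilon=\lambda^2$, $\nu=\lambda^{1/2}$, and $u$ and $w$ are uniform over about $\lambda^{-1/4}$ periods.

The criterion is α-maxmin (Ghirardato et al., 2004). The priors are the regimes, and ambiguity aversion is the total weight on recency. The SY rule has $W=1$ and gives the maxmin criterion of Gilboa and Schmeidler (1989).

Consider Ellsberg's two urns. The first is always half red. In the second, the share of red alternates between the regimes $\frac12-\Delta$ and $\frac12+\Delta$. A bet on the first urn has index $\frac12$. A bet on either colour from the second has index $\frac12-(W-U)\Delta$. All the bets win half the time, yet the satisficer avoids the second urn when recency outweighs primacy.

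## Ⅳ. Strategic Form Games

Consider a finite game in which each role $i$ has at least two actions and is filled from a continuum of satisficers, who are rematched at random every period. Payoffs $\pi_i(a,\omega)\in[0,1]$ depend on the action profile and on an i.i.d. state. The noise has *full support* if the set of payoffs that $a_i$ yields with positive probability is the same against every $a_{-i}$. Let $\overline\pi_i(a_i)$ and $\underline\pi_i(a_i)$ be the largest and smallest of these payoffs.

Given the action shares $\beta_{-i}$ of the other populations, role $i$ faces a decision problem with i.i.d. payoffs. A profile $\beta$ is a *steady state* if each $\beta_i$ is the action marginal of an invariant distribution for a satisficer in that problem.

**Proposition 6** *Suppose that the noise has full support. Then a steady state exists. Under Assumption 1, for every $\delta>0$, the share of each population choosing an action whose index is more than $\delta$ below the highest tends to zero, uniformly over steady states. If the memory is fixed, every limit point of steady states is a Nash equilibrium of the game with payoffs*
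$$b\,\mathbb E\pi_i(a,\omega)+U\,\overline\pi_i(a_i)+W\,\underline\pi_i(a_i).$$

These payoffs have the neo-additive form used by Eichberger and Kelsey (2014) to model optimism and pessimism in games.

The result contrasts with the cooperation that SY find in finite populations with deterministic payoffs. Take a Prisoner's Dilemma in which cooperating costs a fixed amount and changes the distribution, but not the support, of the partner's benefit. The index of cooperation is then that of defection minus the cost. Cooperation vanishes from the steady states for every memory allowed by Assumption 1.

## Ⅴ. Conclusion

Under Assumption 1, a satisficer facing i.i.d. payoffs has well-defined long run preferences, which can be read off her memory. Primacy makes her optimistic, recency makes her pessimistic, and her satisficing level measures the value of her menu. Maximin is one member of a family that also contains several leading alternatives to expected utility.

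We have not treated $\varepsilon>\lambda^2$, primacy and recency effects that outlast $\lambda/\varepsilon$ periods, or choice among actions with the same index. In games we have described steady states and have not shown that play converges to them.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\delta$, on $p_0$ and on the fixed parts of the model, but not on $\lambda$, $\varepsilon$, $\nu$, the memory or the history. Inequalities are asserted far enough along the sequence, and we take $\delta<1$ and $p_0\le1/2$.

We use two standard inequalities for countably many independent variables $x_k\in[0,1]$.

- *Hoeffding (1963).* If $0\le z_k\le\bar z$ and $\sum z_k\le1$, then $\sum z_k(x_k-\mathbb Ex_k)$ exceeds $\eta$ with probability at most $e^{-2\eta^2/\bar z}$. The same bound holds for falling below $-\eta$.
- *Harris (1960).* The probability of an intersection of finitely many increasing events is at least the product of their probabilities.

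In each period, with probability at least $c\varepsilon$, an action shock draws a different action. The length of a spell is therefore bounded by a geometric variable that has mean $C/\varepsilon$ and is independent of Nature. In particular, the initial spell does not affect long run averages.

**Proof of Proposition 1** Fix $\delta$. The proof has four steps.

*Step 1: the level is rarely too high.* The level falls by $\lambda d_t$ when there is no tremble, and rises by at most $1$ when there is one. So
$$\mathbb E(s_{t+1}-s_t)\le\varepsilon-(1-\varepsilon)\lambda\,\mathbb Ed_t .$$
Summing over $t$ gives
$$\langle d_t\rangle\le2/N.\tag{3}$$
A switch has conditional probability at most $c_0d_t+\varepsilon$, so spells begin with frequency at most $C/N$. By (A),
$$\big\langle\mathbf 1\{s_t>V(a_t)+\delta\}\big\rangle\le (C/N)\,o(N)\to0.\tag{4}$$

*Step 2: searching at low levels leads to the best action.* Let $a^*$ maximise $V$. For a number $\ell$ put
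$$D(\ell)=\big\langle(d_t+\varepsilon)\mathbf 1\{s_t\le\ell\}\big\rangle,\qquad J(\ell)=\big\langle\mathbf 1\{a_t\ne a^*,\ a_{t+1}=a^*,\ s_{t+1}\le\ell\}\big\rangle .$$
We claim that $D(\ell)\le CJ(\ell)$.

Call a switch in period $t$ *low* if $s_t\le\ell$ and there is no level shock in that period. Then $s_{t+1}\le\ell$ as well. A low switch has conditional probability at least $c(d_t+\varepsilon)\mathbf 1\{s_t\le\ell\}$. A low switch from an action other than $a^*$ leads to $a^*$ with probability $1/(|A|-1)$.

A low switch from $a^*$ starts a spell on some $a\ne a^*$. With probability at least $c$, the next tremble is an action shock alone that draws an action other than $a$. On this event the spell contains no level shock, and so it ends with a low switch from $a$. Hence, up to any date, the expected number of low switches from $a^*$ is at most $C$ times one plus the expected number from other actions. The claim follows.

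*Step 3: a recursion.* Take $\eta$ from (B), an integer $K>1/\eta$, and $\Delta=\delta/K$. Let $\ell+\Delta\le V^*-2\delta$ and $f(s)=\min\{s,\ell+\Delta/2\}$.

Consider a spell on $a^*$ that begins with level at most $\ell$. Suppose that the event in (B) occurs. Suppose also that the first tremble comes within $n_1$ periods and is a level shock with $\xi\ge1-\delta$. Until that tremble the shortfall is zero, so neither the action nor the level changes. The tremble lifts the level to at least $V^*-2\delta$, and $f(s_t)$ rises by at least $\Delta/2$.

The requirement on the trembles is independent of Nature. It has probability at least $c\,n_1\varepsilon$, because $n_1\varepsilon\le1$. By (B), such a rise occurs in the spell with probability at least $c\,\varepsilon N\lambda^{-\eta}=c\lambda^{1-\eta}$.

Without a level shock, $f(s_t)$ falls by at most $\lambda d_t$, and it falls only if $s_t\le\ell+\Delta/2+\lambda\le\ell+\Delta$. With a level shock it falls by at most $d_t$. Total rises and total falls of $f(s_t)$ up to any date differ by at most $1$. Therefore
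$$c\lambda^{1-\eta}J(\ell)\le\lambda D(\ell+\Delta)+\varepsilon\langle d_t\rangle .$$
By (3) and $\varepsilon\le\lambda^2$, the last term is at most $2\lambda\varepsilon$. With Step 2 this gives
$$D(\ell)\le C\lambda^\eta\big(D(\ell+\Delta)+\varepsilon\big).\tag{5}$$

*Step 4: the level is rarely too low.* By (3), $D(V^*-2\delta)\le3\varepsilon/\lambda$. Applying (5) $K$ times,
$$D(V^*-3\delta)\le C\varepsilon\,(\lambda^{K\eta-1}+\lambda^\eta)=o(\varepsilon).$$
Since $D(\ell)\ge\varepsilon\langle\mathbf 1\{s_t\le\ell\}\rangle$, the frequency of $s_t\le V^*-3\delta$ tends to zero. Together with (4), outside a set of periods of vanishing frequency,
$$V^*-3\delta<s_t\le V(a_t)+\delta\le V^*+\delta .$$
As $\delta$ is arbitrary, the proposition follows. ∎

Proposition 2 needs two lemmas. The first collects large deviation estimates, whose methods are standard. The argument for part (ii) is that of Csiszár (1984).

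**Lemma 1** *Let $z$ be non-negative and non-increasing with $\sum z_k\le1$. Let $S_z=\sum z_kX_k$ for independent copies $X_k$ of $X$. Let $l\ge0$ and $0<\eta<1/4$.*

*(i) $G_z$ is continuous, concave and non-decreasing, and $g_z$ is continuous, convex and non-increasing. Multiplying $l$ by $1\pm r$, with $0\le r\le1$, changes either by at most $r$. Both are within $\sqrt{z_1l/2}$ of $\mathbb ES_z$.*

*(ii) $\mathbb P(S_z>G_z(l))\le e^{-l}$ and $\mathbb P(S_z<g_z(l))\le e^{-l}$.*

*(iii) $\mathbb P(S_z\ge G_z(l)-4\eta)$ and $\mathbb P(S_z\le g_z(l)+4\eta)$ are at least $c\,e^{-(1-\eta)l}$, where $c$ depends only on $\eta$ and $p_0$.*

*Proof.* Replacing $X$ by $1-X$ exchanges the two sets of claims, so we consider $G_z$. The maximum that defines it is attained, by compactness of the constraint set in the product topology.

(i) Concavity follows from convexity of $R$. The bound $r$ follows from concavity and $0\le G_z\le1$. Pinsker's inequality gives $|\mathbb E_qX-\mathbb EX|\le\sqrt{R(q\|p)/2}$. With Cauchy–Schwarz and $\sum z_k^2\le z_1$, this yields the last bound. That bound gives continuity at $0$, and concavity gives it elsewhere.

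(ii) Suppose that $B=\{S_z>G_z(l)\}$ has probability above $e^{-l}$. Let $Q=\mathbb P(\cdot\mid B)$, with marginals $q_k$. Since $\mathbb P$ is a product measure,
$$\sum_kR(q_k\|p)\le R(Q\|\mathbb P)=-\log\mathbb P(B)<l .$$
Thus $\mathbb E_QS_z\le G_z(l)$, which contradicts $Q(B)=1$.

(iii) Take a maximiser for the budget $(1-2\eta)l$. Its value is at least $G_z(l)-2\eta$. Replace its first $k_0=\lceil\eta^{-3}\rceil$ terms by the point mass at $\max X$, and let $Q$ be the resulting product measure. Then
$$R(Q\|\mathbb P)\le(1-2\eta)l+k_0\log(1/p_0),\qquad \mathbb E_QS_z\ge G_z(l)-2\eta .$$
Since $z_k\le1/k$, the variance of $S_z$ under $Q$ is at most $1/k_0$. By Chebyshev's inequality, $B=\{S_z\ge G_z(l)-4\eta\}$ has $Q(B)\ge1-\eta$. Restricting both measures to $\{B,B^c\}$ gives
$$Q(B)\log\frac1{\mathbb P(B)}\le R(Q\|\mathbb P)+\log2 .$$
The claim follows because $1-2\eta\le(1-\eta)^2$. ∎

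For a spell on $a$, call a period *high* if the level exceeds $V(a)+\delta$. We number periods from the start of the spell. The next lemma holds for any process of Nature.

**Lemma 2** *Let $\sigma$ be a stopping time determined by Nature, with $\mathbb P(\sigma=n)\le\zeta$ for every $n$.*

*(i) The expected number of periods of the spell from $\sigma$ onwards is at most $C\zeta/\varepsilon^2$.*

*(ii) Condition on the history at period $n_0$. Suppose that, given the history at any period $n\ge n_0$ of the spell, there is probability at least $r$ that $\sigma\le n+k$ or $v(n+k)\le V(a)+\delta/2$. Then the expected number of high periods $n$ with $n_0\le n<\sigma$ is at most $C(k+1)/r$.*

*Proof.* (i) By the geometric bound on spells, the expectation is at most $\sum_nn\zeta(1-c\varepsilon)^{n-1}$.

(ii) Suppose that the valuation is at most $V(a)+\delta/2$ in some period of the spell. We claim that, with conditional probability at least $c$, no later period of the spell is high. If the current period is high, the spell ends at once with probability at least $(1-\varepsilon)\varphi(\delta/2)$. If it is not, then with probability at least $c$ the next tremble is an action shock alone that draws another action, and the level cannot rise before the spell ends.

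Now start a block of $k+1$ periods at the first high period in $[n_0,\sigma)$. Start each further block at the next high period before $\sigma$ that is not yet covered. By the hypothesis and the claim, each block is the last with conditional probability at least $cr$. So the expected number of blocks is at most $1/(cr)$. ∎

**Proof of Proposition 2** We verify (B) and (A) for an action with lottery $X$. Write $V=V(X)$.

*Condition (B).* Let $\eta=\delta/7$, let $h$ attain the maximum in (2), and put
$$n_1=\big\lfloor e^{L+(1-\eta)h+\eta H}\big\rfloor\le e^{L+H}=1/\varepsilon .$$
Extend $(x_n)$ to an i.i.d. sequence indexed by all integers. Fix $k_0\ge1$ with $\sum_{n>k_0}e^{-2\eta^2n}\le1/2$. Consider four increasing events:

1. $x_1=\dots=x_{k_0}=\max X$;
2. $\bar x_n\ge\mathbb EX-\eta$ for all $n>k_0$;
3. $\sum_{k\ge1}u_kx_k\ge G_u(h)-4\eta$;
4. $\sum_{k\ge1}w_kx_{n+1-k}\ge g_w\big((1+2\eta)(L+h)\big)$ for all $1\le n\le n_1$.

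The first has probability at least $p_0^{k_0}$. The second has probability at least $1/2$, by Hoeffding's inequality. The third has probability at least $ce^{-(1-\eta)h}$, by Lemma 1(iii). By Lemma 1(ii), the fourth fails with probability at most
$$n_1e^{-(1+2\eta)(L+h)}\le e^{\eta H-2\eta L}\le e^{-\eta L}\to0 .$$
By Harris's inequality, all four hold with probability at least $ce^{-(1-\eta)h}$.

When $x_1=\max X$, (1) gives
$$v(n)\ge\sum_{k\ge1}u_kx_k+\sum_{k\ge1}w_kx_{n+1-k}+b\bar x_n .$$
So on the four events, by Lemma 1(i), $v(n)\ge V-7\eta$ for all $n\le n_1$. Finally,
$$n_1\cdot ce^{-(1-\eta)h}\ge cN\lambda^{-\eta}\ge N\lambda^{-\eta/2}.$$
This proves (B).

*Condition (A).* Let $\eta=\delta/16$ and $k_1=\lceil L^2\rceil$. Since $k_1=o(N)$, we may enlarge $n_0$ so that $n_0\ge k_1$. The first $n_0$ periods of the spell contribute $o(N)$.

For $n\ge n_0$ put
$$Z_n=\sum_{k_1<k\le n}w_k(x_{n+1-k}-\mathbb EX)+b(\bar x_n-\mathbb EX),$$
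and let $\sigma$ be the first $n\ge n_0$ with $Z_n>\eta$. Each payoff has coefficient at most $(W+b)/k_1\le1/k_1$ in $Z_n$, so $\mathbb P(\sigma=n)\le e^{-2\eta^2k_1}$. As $1/\varepsilon\le e^{2L}$, Lemma 2(i) shows that the periods from $\sigma$ onwards contribute $o(1)$.

Let $F=\sum_{k\le n_0}u_kx_k$ be the first impression. Let $Y$ be the least integer $y\ge0$ with $G_u(y)\ge F$, or $\infty$ if there is none. Since $F\le\sum_{k\ge1}u_kx_k$, Lemma 1(ii) gives
$$\mathbb P(Y\ge y)\le e^{1-y}\qquad(y\ge0).\tag{6}$$
Hence the event $Y>(1+\eta)H$ contributes at most $C\lambda^{1+\eta}/\varepsilon=C\lambda^\eta N=o(N)$.

Now suppose that $Y=y\le(1+\eta)H$. Taking $h=\min\{y,H\}$ in (2) and using Lemma 1(i),
$$F+g_w(L+y)+b\,\mathbb EX\le V+\eta.\tag{7}$$
For $n\ge n_0$ put
$$T_n=\sum_{k\le k_1}w_kx_{n+1-k}+\mathbb EX\sum_{k>k_1}w_k .$$
By (1),
$$v(n)\le F+T_n+b\,\mathbb EX+Z_n+\tau_{n_0}.\tag{8}$$

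The variable $T_{n+k_1}$ is independent of the history at $n$. It is distributed as $S_w$ with the terms beyond $k_1$ replaced by their means. That replacement raises $S_w$ by more than $\eta$ with probability at most $e^{-2\eta^2k_1}$. By Lemma 1(iii), and since $L+y\le3L$,
$$\mathbb P\big(T_{n+k_1}\le g_w(L+y)+5\eta\big)\ge ce^{-(1-\eta)(L+y)}-e^{-2\eta^2k_1}\ge c'e^{-(1-\eta)(L+y)}$$
for a constant $c'>0$. On this event either $\sigma\le n+k_1$ or, by (7) and (8),
$$v(n+k_1)\le V+7\eta+\tau_{n_0}\le V+\delta/2 .$$

By Lemma 2(ii), the expected number of high periods in $[n_0,\sigma)$, given $Y=y$, is at most $CL^2e^{(1-\eta)(L+y)}$. By (6), these values of $y$ contribute at most
$$CL^2\sum_{y\ge0}e^{1-y}e^{(1-\eta)(L+y)}\le CL^2N^{1-\eta}=o(N).$$
This proves (A). All the constants depend on the lottery only through $p_0$, and Proposition 1 completes the proof. ∎

**Proof of Proposition 3** (i) Let $k=\lfloor H/\log(1/p_0)\rfloor$. Putting point masses in the first $k$ places costs at most $H\le L$. Therefore
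$$U\max X-\tau_k\le G_u(H)\le U\max X,\qquad W\min X\le g_w(L+h)\le W\min X+\tau_k$$
for all $h\ge0$. So $V(X)$ is within $\tau_k$ of the stated limit, and $\tau_k\to0$.

(ii) Here $V(X)=g_w(L)$. If $\kappa=0$, Lemma 1(i) gives $|V(X)-\mathbb EX|\le\sqrt{\rho L/2}\to0$. If $\kappa=\infty$, point masses give
$$0\le V(X)-\min X\le(1-\rho)^{\lfloor L/\log(1/p_0)\rfloor}\to0 .$$

For the remaining case, and for Proposition 4, we pass to continuous time. For an integrable $z\ge0$ on $(0,\infty)$ let
$$\hat G_z(l)=\sup\Big\{\int z(t)\,\mathbb E_{q_t}X\,dt:\int R(q_t\|p)\,dt\le l\Big\},$$
and let $\hat g_z(l)$ be the corresponding infimum. Both are 1-Lipschitz in $z$ for the $L^1$ norm. By concavity and convexity, both are continuous in $l>0$.

Suppose that $z(t)=Lz_{\lceil Lt\rceil}$. Averaging $q_t$ over each interval $((k-1)/L,k/L]$ preserves the objective and does not raise the entropy. So
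$$\hat G_z(l)=G_z(Ll),\qquad\hat g_z(l)=g_z(Ll).\tag{9}$$

If $0<\kappa<\infty$, then $Lw_{\lceil Lt\rceil}\to\kappa e^{-\kappa t}$ pointwise, and hence in $L^1$ by Scheffé's lemma. By (9) and a change of time scale, $V(X)$ converges to the stated infimum.

That problem is convex and has the strictly feasible point $q_t=p$, so Lagrange duality applies. For the multiplier $1/\gamma$,
$$\min_q\Big[e^{-t}\,\mathbb E_qX+\frac1\gamma R(q\|p)\Big]=-\frac1\gamma\log\mathbb Ee^{-\gamma e^{-t}X}.$$
Integrating over $t$ and substituting $r=\gamma e^{-t}$ gives the second formula. The multiplier zero can be omitted, since its dual value is $\min X$ and the dual value at $1/\gamma$ is at least $\min X-\kappa/\gamma$. ∎

**Proof of Proposition 4** By (9) and the continuity properties just noted,
$$V(X)\to\sup_{0\le h\le\chi}\big[\hat G_{\hat u}(h)+\hat g_{\hat w}(1+h)\big]+\Big(1-\int\hat u-\int\hat w\Big)\mathbb EX .$$
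This limit commutes with increasing affine transformations of $X$. So $\psi(p)$ is its value at the lottery $X_p$ that pays $1$ with probability $p$ and $0$ otherwise.

Write $\hat G^p$ for $\hat G$ computed for $X_p$. For $X_p$, the pessimist's term and the mean term are $O(p)$. For $1-X_p$, the optimist's term and the mean term are within $O(p)$ of their total weights. Hence
$$\psi(p)=\hat G^p_{\hat u}(\chi)+O(p),\qquad1-\psi(1-p)=\hat G^p_{\hat w}(1)+O(p).$$
It remains to show that $\hat G^p_z(l)\sim l\bar z/\log(1/p)$ for $l>0$ and $z\in\{\hat u,\hat w\}$, where $\bar z=z(0+)$.

Let $q_t$ be the probability of the payoff $1$. For the lower bound, take $q_t=1$ for $t\le l/\log(1/p)$ and $q_t=p$ afterwards.

For the upper bound, the variational inequality for relative entropy gives $rq\le R(q\|p)+p(e^r-1)$ for $r\ge0$. Take $r=r_0z(t)/\bar z$, where $r_0=(1-\eta)\log(1/p)$ and $\eta\in(0,1)$. By convexity, $e^r-1\le e^{r_0}z(t)/\bar z$. Integrating over $t$,
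$$\frac{r_0}{\bar z}\int z(t)q_t\,dt\le l+\frac{p^\eta}{\bar z}\int z(t)\,dt .$$
Let $p\to0$ and then $\eta\to0$. ∎

**Proof of Proposition 5** Fix an action. Let $\overline m$ and $\underline m$ be its largest and smallest mean payoffs across regimes, so that $V=U\overline m+W\underline m$. Histories now include past regimes. Put $\zeta=\exp\{-\delta^2/(8(u_1+w_1))\}$. By (c) and $1/\varepsilon\le e^{2L}$, we have $\zeta=o(\varepsilon^2)$.

*Condition (B).* With probability at least $c\nu$, the following three things happen: the regime is redrawn in the first period of the spell to one with mean $\overline m$; it is not redrawn in the next $n_0$ periods; and $x_1\ge\overline m$.

Condition on such a value of $x_1$ and such a path of regimes. For every $n$, the conditional mean of $v(n)$ is at least $V-\tau_{n_0}$. The payoffs $x_2,\dots,x_n$ are conditionally independent, with coefficients at most $u_1+w_1$. So $v(n)<V-\delta$ has conditional probability at most $\zeta$.

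A union bound over $n\le n_1=\lfloor1/\varepsilon\rfloor$ shows that the event in (B) has probability at least $c\nu$. By (a), $n_1c\nu\ge cN\lambda^{-\gamma}\ge N\lambda^{-\gamma/2}$.

*Condition (A).* Let $m_j$ be the mean of $x_j$ given its regime, and put
$$Z_n=\sum_{j\le n}(u_j+w_{n+1-j})(x_j-m_j).$$
Let $\sigma$ be the first $n\ge n_0$ with $Z_n>\delta/4$. Conditioning on the regimes gives $\mathbb P(\sigma=n)\le\zeta$. By Lemma 2(i), the periods from $\sigma$ onwards contribute $o(1)$.

Let $k=\lceil1/\nu\rceil+n_0$. From any period $n$, there is probability at least $c$ that the last $n_0$ of the next $k$ periods are all in a regime with mean $\underline m$. For this it suffices that there is a redraw in the first $\lceil1/\nu\rceil$ periods, that the last such redraw gives that regime, and that there is none in the following $n_0$ periods. On this event, either $\sigma\le n+k$ or
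$$v(n+k)\le V+\delta/4+2\tau_{n_0}\le V+\delta/2 .$$
By Lemma 2(ii), the expected number of high periods in the spell is at most $C/\nu\le C\lambda^{\gamma-1}$. This is $o(N)$, since $N\ge1/\lambda$. Proposition 1 now applies. ∎

**Proof of Proposition 6** A satisficer's state consists of her action, the payoffs in her current spell and her level. Consider the distributions over states under which the current spell is older than $k$ periods with probability at most $(1-c\varepsilon)^k$, for every $k$. They form a non-empty, convex and weakly compact set.

Map a profile of such distributions to the profile one period later, drawing payoffs against the current action shares. This map preserves the bound on the age of spells. It is weakly continuous, because transitions are continuous in the level and in the shares. By the Schauder–Tychonoff theorem it has a fixed point, which gives a steady state.

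By full support, all positive payoff probabilities are at least some $p_0>0$ that does not depend on $\beta$. Proposition 2 therefore applies along any sequence of steady states. Starting from the invariant distribution, the long run frequencies are the population shares. This proves the second claim.

For fixed memory, the error bound $\tau_k$ in the proof of Proposition 3(i) does not depend on $\beta$. So the index converges, uniformly in $\beta$, to the expected payoff in the modified game. Any action with a positive share at a limit point is therefore a best reply in that game. ∎

## References

Ahmadi-Javid, A. (2012), "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, 155.

Beggs, A. (2022), "Reference Points and Learning," *Journal of Mathematical Economics*, 100.

Brown, D. and M. Sim (2009), "Satisficing Measures for Analysis of Risky Positions," *Management Science*, 55.

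Chandrasekher, M., M. Frick, R. Iijima and Y. Le Yaouanq (2022), "Dual-Self Representations of Ambiguity Preferences," *Econometrica*, 90.

Chasparis, G., A. Arapostathis and J. Shamma (2013), "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, 51.

Chateauneuf, A., J. Eichberger and S. Grant (2007), "Choice under Uncertainty with the Best and Worst in Mind: Neo-additive Capacities," *Journal of Economic Theory*, 137.

Cho, I.-K. and K. Kasa (2015), "Learning and Model Validation," *Review of Economic Studies*, 82.

Cho, I.-K. and A. Matsui (2005), "Learning Aspiration in Repeated Games," *Journal of Economic Theory*, 124.

Csiszár, I. (1984), "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," *Annals of Probability*, 12.

DellaVigna, S. and M. LiCalzi (2001), "Learning to Make Risk Neutral Choices in a Symmetric World," *Mathematical Social Sciences*, 41.

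Denrell, J. (2007), "Adaptive Learning and Risk Taking," *Psychological Review*, 114.

Eichberger, J. and D. Kelsey (2014), "Optimism and Pessimism in Games," *International Economic Review*, 55.

Erdős, P. and A. Rényi (1970), "On a New Law of Large Numbers," *Journal d'Analyse Mathématique*, 23.

Ghirardato, P., F. Maccheroni and M. Marinacci (2004), "Differentiating Ambiguity and Ambiguity Attitude," *Journal of Economic Theory*, 118.

Gilboa, I. and D. Schmeidler (1989), "Maxmin Expected Utility with Non-unique Prior," *Journal of Mathematical Economics*, 18.

Gilboa, I. and D. Schmeidler (1996), "Case-Based Optimization," *Games and Economic Behavior*, 15.

Hansen, L. and T. Sargent (2001), "Robust Control and Model Uncertainty," *American Economic Review*, 91.

Harris, T. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56.

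Haupt, A. and A. Narayanan (2024), "Risk Preferences of Learning Algorithms," *Games and Economic Behavior*, 148.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58.

Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998), "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80.

March, J. (1996), "Learning to Be Risk Averse," *Psychological Review*, 103.

Murdock, B. (1962), "The Serial Position Effect of Free Recall," *Journal of Experimental Psychology*, 64.

Oyarzun, C. and R. Sarin (2013), "Learning and Risk Aversion," *Journal of Economic Theory*, 148.

Sarin, R. and F. Vahid (1999), "Payoff Assessments without Probabilities: A Simple Dynamic Model of Choice," *Games and Economic Behavior*, 28.

Sarin, R. and H. C. Yi, "A Model of Satisficing Behaviour," working paper.

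Shteingart, H., T. Neiman and Y. Loewenstein (2013), "The Role of First Impression in Operant Learning," *Journal of Experimental Psychology: General*, 142.

Simon, H. (1956), "Rational Choice and the Structure of the Environment," *Psychological Review*, 63.

Steiner, J. and C. Stewart (2016), "Perceiving Prospects Properly," *American Economic Review*, 106.

Tversky, A. and D. Kahneman (1992), "Advances in Prospect Theory: Cumulative Representation of Uncertainty," *Journal of Risk and Uncertainty*, 5.

Vostroknutov, A. (2012), "Non-probabilistic Decision Making with Memory Constraints," *Economics Letters*, 117.
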